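\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gr}{\mathcal{G}}
\DeclareMathOperator{\Nav}{Nav}
\DeclareMathOperator{\Sea}{Search}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The exponential rate of online robot navigation in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spherical robot of radius $r$ must reach a target in an unknown environment in $\R^n$. It knows its position, feels every obstacle point it touches, and can slide along obstacles. Only travel is charged. Suppose that some path of length at most $l$ reaches the target with clearance $\epsilon$, and put $\kappa=2\sqrt{2r\epsilon+\epsilon^2}$. For $n\ge3$ and $l\ge200n(r+\epsilon)$, we show that the optimal worst-case expected travel of a randomized algorithm is $l^n/(\kappa^{n-2}(r+\epsilon))$, up to a factor polynomial in $n$ alone. If the position of the target is unknown and $\epsilon\le r/40$, the same holds with an extra factor $2^n$. We also find the exact exponential rate of navigation, deterministic or randomized, for each fixed $l\ge\kappa$. The cost is polynomial in $n$ if $l\le\pi\kappa/2$. Otherwise its $n$th root tends to the axis ratio of the ellipse with minor axis $\kappa$ and perimeter $2l$.
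\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study how far a robot guided by touch must travel to reach a target in an unknown bounded region $X\subset\R^n$. The setting is that of Brown Kramer and Sabalka \cite{BKS}, and we keep their name, Bob, for the robot. Bob is a ball of radius $r>0$ that starts at a point $S$. It knows its own coordinates, and it can feel and trace the obstacles it touches. There are two tasks:
\begin{itemize}
\item $NAV_n$: move Bob's center to a point $T$ whose coordinates are given.
\item $SEARCH_n$: do the same when Bob learns where $T$ is only by touching it.
\end{itemize}
A clearance $\epsilon>0$ is fixed, and Bob's travel is compared with the length $l_{opt}$ of a shortest path from $S$ to $T$ for a ball of radius $r'=r+\epsilon$.

In the plane, navigation by touch goes back to Lumelsky and Stepanov \cite{LS}, and Gabriely and Rimon \cite{GR} gave bounds quadratic in the optimal length. The closest work to ours, and the best bounds we know of in the literature for general $n$, are in \cite{BKS}. There it is shown that a clearance is necessary when $n\ge3$, and that for large $l_{opt}$ the optimal deterministic worst-case travel for either task lies between
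\[
c_n\frac{l_{opt}^n}{\kappa^{n-2}r'}\qquad\text{and}\qquad C_n\frac{l_{opt}^n}{\epsilon^{n-1}},\qquad\text{where }\kappa=2\sqrt{2r\epsilon+\epsilon^2}.
\]
The proofs give $c_n$ of order $(1+\sqrt{n-1})^{-n}$ and $C_n$ of order $8^nn^{(n-1)/2}$. For $\epsilon\le r$, the two bounds therefore differ by a factor $2^{\Theta(n)}n^n(r/\epsilon)^{n/2}$. An exponential gap also appears in a related problem for point robots: the bounds of Tsao, Solovey and Pavone \cite{TSP} on the number of samples in a complete roadmap differ by about $2^n$.

We reduce the gap to a polynomial in $n$ that does not depend on $l_{opt}$, $r$ or $\epsilon$. Let $\Nav_n(l)$ and $\Sea_n(l)$ be the optimal worst-case expected travel of a randomized algorithm over instances with $l_{opt}\le l$. Throughout, $c$ and $C$ are positive absolute constants.

\begin{theorem}[cf.\ Theorems \ref{thm:comb} and \ref{thm:anchors}]\label{thm:A}
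Let $n\ge3$, $r,\epsilon>0$ and $l\ge200nr'$. Then
\[
cn^{-4}\frac{l^n}{\kappa^{n-2}r'}\le\Nav_n(l)\le n^C\frac{l^n}{\kappa^{n-2}r'} .
\]
If also $\epsilon\le r/40$, then
\[
cn^{-4}\frac{(2l)^n}{\kappa^{n-2}r'}\le\Sea_n(l)\le n^C\frac{(2l)^n}{\kappa^{n-2}r'} .
\]
The upper bounds are attained by a randomized algorithm, Anchors, which is not told $l$ and never gives a wrong answer.
\end{theorem}

In this range, then, knowing the position of the target is worth a factor $2^n$, up to a polynomial in $n$.

Theorem \ref{thm:A} requires $l$ to grow with $n$. For fixed $l$ the base of the exponential is no longer $l/\kappa$, and we determine it exactly. Put $R=1$ if $l\le\pi\kappa/2$. Otherwise, let $R>1$ be the axis ratio of the ellipse with minor axis $\kappa$ and perimeter $2l$. Let $\Nav_n^{\det}(l)$ be the optimal worst-case travel of a deterministic algorithm, which may be told $l$.

\begin{theorem}[cf.\ Theorems \ref{thm:cone} and \ref{thm:chains}]\label{thm:B}
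Let $n\ge4$, $r,\epsilon>0$ and $l\ge\kappa$. Then
\[
cn^{-2}R^{n-4}\,l\le\Nav_n(l)\le\Nav_n^{\det}(l)\le(nR)^CR^n\,l .
\]
In particular, for fixed $l$, $r$ and $\epsilon$, both $\Nav_n(l)^{1/n}$ and $\Nav^{\det}_n(l)^{1/n}$ tend to $R$.
\end{theorem}

Section \ref{sec:comp} fixes the model. Section \ref{sec:guide} shows that, by sliding, Bob can imitate a point robot whose clearance is almost $\kappa/2$. The lower bounds are proved in Section \ref{sec:lb}. Section \ref{sec:alg} describes the two algorithms, Sections \ref{sec:anchors} and \ref{sec:chains} analyze them, and Section \ref{sec:obs} records what remains open.

\section{Competitiveness}\label{sec:comp}

\subsection{The Model}
The space $X$ is bounded and open, and $\Ob=\R^n\setminus X$ is the set of obstacle points. As in \cite{BKS}, obstacles may be thin and need not be regular. A \emph{$t$-path} is a path that stays at distance at least $t$ from $\Ob$. A point $y$ is \emph{free} if $d(y,\Ob)\ge r$. When Bob's center is at a free point $y$, Bob senses $y$ and the contact set
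\[
\Tc(y)=\{p\in\Ob:|p-y|=r\}.
\]
In $SEARCH_n$, Bob also senses $T$ whenever $|y-T|\le r$.

An algorithm knows $n$, $r$ and $\epsilon$. It must be \emph{online}: if a second instance with the same input gives the same sensor readings along an initial part of Bob's path, then the run on the second instance has the same initial part. It must either reach $T$ or correctly report that no $r'$-path joins $S$ to $T$. These are the modified tasks of \cite{BKS}. Computation and memory are not charged. For a randomized algorithm, the instance is fixed before the random choices are made.

\begin{definition}
For an algorithm $A$, let $f_A(l)$ be the supremum of Bob's expected travel over all instances that have an $r'$-path of length at most $l$ from $S$ to $T$. The quantities $\Nav_n(l)$, $\Nav_n^{\det}(l)$ and $\Sea_n(l)$ are the infima of $f_A(l)$ over the corresponding classes of algorithms.
\end{definition}

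\subsection{Notation}
We assume $n\ge3$ and write
\[
\rho=\kappa/2=\sqrt{r'^2-r^2},\qquad \theta=1-1/n,\qquad \psi(y)=d(y,\Ob)^2-r^2 .
\]
Thus $\rho\le r'\le r+\rho$, and $\psi\ge\rho^2$ along an $r'$-path. Closed balls are written $B(x,t)$, open neighborhoods are written $N_t(A)$, and $\omega_n$ is the volume of the unit ball. Constants in $O(\cdot)$ are absolute.

Let $P(\alpha,\beta)=\int_0^\pi(\alpha^2\sin^2\phi+\beta^2\cos^2\phi)^{1/2}d\phi$ be half the perimeter of the ellipse with semi-axes $\alpha,\beta$. It is symmetric, convex, and strictly increasing in each variable. Put $R(L)=1$ for $L\le\pi$, and define $R(L)$ by $P(1,R(L))=L$ otherwise. The number in Theorem \ref{thm:B} is $R=R(l/\rho)$. For $\beta\ge1$ we have $P(1,\beta)\le\pi\beta$ and, by convexity, $\partial_\beta P(1,\beta)\ge\pi/2$. Hence
\begin{equation}\label{eq:R}
L\le\pi R(L),\qquad R(\lambda L)\le\lambda^2R(L)\quad(\lambda\ge1).
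\end{equation}

On the unit sphere of $\R^j$, $j\ge2$, a cap of angular radius $\arcsin\sigma$ has normalized measure $I(\sigma)/(2I(1))$, where $I(\sigma)=\int_0^\sigma x^{j-2}(1-x^2)^{-1/2}dx$. Since $\sigma^{j-1}/(j-1)\le I(\sigma)\le\sigma^{j-1}I(1)$ and $I(1)\le\pi/2$,
\begin{equation}\label{eq:cap}
\frac{\sigma^{j-1}}{\pi j}\le\text{measure of the cap}\le\frac{\sigma^{j-1}}2 .
\end{equation}

\section{Modifying the Robot: the Guide}\label{sec:guide}

Imagine that Bob is pulled by a spring toward an imaginary point $z$, the \emph{guide}, and slides along whatever it touches. The guide can then go to many places where Bob cannot. To make this precise, define
\[
h_z(y)=|y-z|^2-\theta\psi(y),\qquad \Phi_z(y)=\max\{|y-z|^2,h_z(y)\}.
\]
The function $|y|^2-\psi(y)$ is a supremum of affine functions. So each of $h_z$ and $\Phi_z$ has the form $|y|^2/n+\varphi(y)-2y\cdot z+|z|^2$, with $\varphi$ convex and independent of $z$. Let $Y^*(z)$ and $Y(z)$ be their respective unique minimizers. These are rescaled proximal maps in the sense of Moreau \cite{Mor}, and monotonicity of $\partial\varphi$ shows that both are $n$-Lipschitz. The guide will move in the open set
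\[
\Omega=\{z:\psi(Y^*(z))>0\}.
\]

\begin{lemma}\label{lem:guide}
\begin{enumerate}
\item[(a)] If $|z-x|^2<\theta\psi(x)$ for some $x$, then $z\in\Omega$.
\item[(b)] If $z\in\overline\Omega$, then $Y(z)$ is the free point nearest to $z$.
\item[(c)] A free point $y$ equals $Y(z)$ if and only if $z-y\in\theta\conv(\{0\}\cup(\Tc(y)-y))$.
\item[(d)] If $y=Y(z)$ is free, then $z\notin\Omega$ if and only if $z-y\in\theta\conv(\Tc(y)-y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y^*=Y^*(z)$.

(a) We have $h_z(y^*)\le h_z(x)<0$, so $\psi(y^*)>0$.

(b) By continuity, $\psi(y^*)\ge0$. If $\psi(Y(z))<0$, then $\Phi_z=h_z$ near $Y(z)$, so convexity gives $Y(z)=y^*$, a contradiction. Thus $Y(z)$ is free. It is the nearest free point because $\Phi_z(y)=|y-z|^2$ for all free $y$.

(c) The function $\Phi_z$ is the maximum of the smooth convex functions $|y-z|^2$ and $|y-z|^2-\theta(|y-p|^2-r^2)$, $p\in\Ob$. Locally, only a compact set of points $p$ matters. A point is the minimizer exactly when $0$ lies in the convex hull of the gradients of the functions attaining the maximum there. At a free point these gradients are $2(y-z)$ and $2(y-z)+2\theta(p-y)$ for $p\in\Tc(y)$.

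(d) By the same criterion, the stated inclusion says that $\psi(y)=0$ and $y=y^*$. This implies $z\notin\Omega$. Conversely, if $\psi(y^*)\le0$, then $\Phi_z(y^*)=h_z(y^*)\le h_z(y)\le\Phi_z(y)$. Hence $y=y^*$ and $\psi(y)=0$.
\end{proof}

Consider any algorithm for a point robot that moves along segments, and that is stopped and turns back whenever it reaches a point outside $\Omega$. Let the guide run this algorithm, and let Bob follow $Y(z)$. By (b), this is an $r$-path, and it is at most $n$ times as long as the path of the guide. By (c) and (d), two environments with the same contact sets along an initial part of Bob's path give the same values of $Y$, and the same stops, along the corresponding part of the guide's path. So Bob's motion is online.

If Bob touches an obstacle at $S$, there is no $r'$-path and Bob stops. Otherwise $S\in\Omega$ by (a), and Bob and the guide start together. If $T$ is free, then Bob is at $T$ when the guide is.

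\section{Universal Lower Bounds}\label{sec:lb}

We build a barrier between $S$ and $T$ and open it at a random place. The idea of separating corridors by ridges about $\kappa$ apart comes from the parallel corridor spaces of \cite{BKS}. What changes here is the position and shape of the opening.

\subsection{Constructing the Spaces}
Choose $0<r_0<r$ so that $\rho_1=\sqrt{r'^2-r_0^2}\le(1+1/n)\rho$. For a closed set $A\subset\R^{n-1}$, the \emph{grating} over $A$ is $A\times2r_0\Z$. We call the last coordinate the height. Gratings have three immediate properties.
\begin{enumerate}
\item[(G1)] No free point projects into $A$.
\item[(G2)] If the height of a point is an odd multiple of $r_0$, and its projection is at distance at least $\rho_1$ from $A$, then the point is at distance at least $r'$ from the grating.
\item[(G3)] If Bob touches the grating at $p$, then $p$ projects to a point of $A$ nearest to the projection of Bob's center.
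\end{enumerate}
To make the spaces bounded, we always add the complement of a fixed, very large open ball to the obstacles.

\smallskip
\emph{The comb space.} Let $l\ge200nr'$ and $b=l/(20n)\ge10r'$. Use coordinates $(s,u,w,h)\in\R\times\R\times\R^{n-3}\times\R$. In the $(s,u)$-plane, take the \emph{teeth} $\{4\rho j\}\times[-2b,2b]$, $j\in\Z$, and join consecutive teeth alternately at the top and at the bottom. Let $A$ be the product of this square wave with $\R^{n-3}$. It separates $\{u<-2b\}$ from $\{u>2b\}$.

Put $a=\theta l/2$ for $NAV_n$ and $a=\theta l$ for $SEARCH_n$. Choose the components of $x^*=(s^*,u^*,w^*,h^*)$ independently and uniformly from
\[
4\rho\Z\cap[-b,b],\qquad[-b,b],\qquad B(0,a),\qquad(r_0+2r_0\Z)\cap[-b,b].
\]
Delete from the grating the open ball of radius $r'$ about $x^*$. The deleted points project to within $\rho_1$ of the projection of $x^*$, so they lie over the interior of a single tooth. Let $S=(0,-3b,0,0)$. Let $T=(0,3b,0,0)$ for $NAV_n$, and $T=(0,3b,w^*,0)$ for $SEARCH_n$.

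One of the two corridors beside this tooth opens downward, and the other opens upward. Go from $S$, within $\{u=-3b\}$, to the middle line of the first corridor, arriving with $w=w^*$ and $h=h^*$. Follow that line up to $u=u^*$, and cross through $x^*$ to the middle line of the second corridor. Continue to $u=3b$, and go straight to $T$. During the crossing, each remaining obstacle point over the crossed tooth is at least as far away as it is from $x^*$. With (G2), this shows that we have an $r'$-path. Its length is at most $\theta l+10b+8\rho\le l$.

\smallskip
\emph{The cone space.} Let $n\ge4$, $b=l/(2n)$ and $R_1=R(\theta l/\rho_1)$, and suppose $R_1>1$. Use coordinates $(s,w,h)\in\R\times\R^{n-2}\times\R$. Take $A=\{s=0\}$, $S=(-\rho_1,0,r_0)$ and $T=(\rho_1,0,r_0)$. Choose a uniformly random unit vector $v\in\R^{n-2}$. Delete the points of the grating whose $w$-component lies in the open cone with apex $bv$, direction $v$ and half-angle $\arcsin(1/R_1)$.

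For $t\ge0$, the point $(b+t)v$ is at distance $t/R_1$ from the complement of the cone. So (G2) shows that the half-ellipse
\[
\bigl(-\rho_1\cos\phi,\ (b+R_1\rho_1\sin\phi)v,\ r_0\bigr),\qquad0\le\phi\le\pi,
\]
joined to $S$ and $T$ by segments, is an $r'$-path. Its length is $2b+\rho_1P(1,R_1)=l$.

\subsection{Analysis of the Spaces}
We use the standard averaging argument of Yao \cite{Yao}.

\begin{lemma}\label{lem:hide}
In either construction, let $0<\lambda\le|S-T|$. Suppose that on every fixed $r$-path of length at most $\lambda$ in the intact grating, Bob touches a point to be deleted with probability at most $p_0$. Then $f_A(l)\ge\lambda/(8p_0)$ for every randomized algorithm $A$.
\end{lemma}

\begin{proof}
This is trivial if $p_0>1/2$. Otherwise fix the random choices of the algorithm, and run it in the intact grating. By (G1), Bob does not reach $T$. In the comb space, Bob does not even sense $T$. So this run does not depend on the opening. With probability at least $1/2$, Bob touches no point to be deleted during the first $\lfloor1/(2p_0)\rfloor\lambda\ge\lambda/(4p_0)$ units of travel. In that event, the run in the opened grating begins in the same way. Now average over the choices of the algorithm.
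\end{proof}

\begin{theorem}\label{thm:comb}
The lower bounds in Theorem \ref{thm:A} hold.
\end{theorem}

\begin{proof}
In the comb space, suppose Bob is at $(s,u,w,h)$ and touches a point to be deleted. By (G3), that point has the same $(u,w)$ as Bob, and $|s-s^*|\le2\rho$. Also $|h-h^*|\le r+r'$. If this happens on a path of length at most $\lambda=\rho/n$ starting at $(s_0,u_0,w_0,h_0)$, then
\[
|s_0-s^*|\le3\rho,\qquad|h_0-h^*|\le3r',\qquad|(u_0,w_0)-(u^*,w^*)|\le(1+2/n)\rho .
\]
These three events are independent, and $\omega_{n-2}\le2\omega_{n-3}$. So we may take
\[
p_0=O\Bigl(\frac\rho b\cdot\frac{r'}b\cdot\frac{\rho^{n-2}}{b\,a^{n-3}}\Bigr).
\]
Lemma \ref{lem:hide} gives the bound $c\,b^3a^{n-3}/(n\rho^{n-2}r')$. Substitute the values of $a$ and $b$, and $\rho=\kappa/2$.
\end{proof}

\begin{theorem}\label{thm:cone}
For $n\ge4$, we have $\Nav_n(l)\ge cn^{-2}R^{n-4}l$.
\end{theorem}

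\begin{proof}
By \eqref{eq:R}, $R\le(\frac{n+1}{n-1})^2R_1$, so it suffices to prove the bound with $R_1$ in place of $R$. If $R_1=1$, use an unobstructed instance with $|S-T|=l$. Otherwise use the cone space with $\lambda=b/(4nR_1)$. By \eqref{eq:R}, $\lambda\le\rho_1$.

By (G3), Bob touches a point to be deleted only when its own $w$-component lies in the cone. Then $|w|\ge b$ and $d(w,\R v)\le|w|/R_1$. If this happens on a path of length at most $\lambda$ with initial component $w_0$, then $|w_0|\ge b/2$ and
\[
d(w_0,\R v)\le|w_0|/R_1+2\lambda\le(1+1/n)|w_0|/R_1 .
\]
By \eqref{eq:cap}, this has probability at most $eR_1^{3-n}$. Apply Lemma \ref{lem:hide}.
\end{proof}

\section{The Algorithms}\label{sec:alg}

The Boxes algorithm of \cite{BKS} searches a fine grid exhaustively, and a ball of radius $\rho$ contains a superexponential number of grid points. Anchors also uses a fine grid, but it aims at only polynomially many random points in each such ball. Joining random samples by local paths is the idea behind probabilistic roadmaps \cite{KSLO}. The main work here is to choose which connections to attempt, so that few attempts fail. The second algorithm, Chains, keeps a list of candidate paths and discards a guaranteed fraction of them at each failure, like the halving algorithm of learning theory \cite{Lit}.

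\subsection{Windows and Routes}
We begin with a problem on $\Z^n$. A finite, unknown set $U$ of sites is \emph{open}, and the other sites are \emph{closed}. A walker starts at $0$ and learns the status of each site it visits. From an open site it may step to any of the $2n$ neighbors. From a closed site it may only step back.

Put $m=n^3$ and $V=\omega_nm^n$. A \emph{window} is a set $W=\Z^n\cap B(x,m)$ with $x\in\R^n$. Comparing volumes gives $(1-n^{-5/2})^n\le|W|/V\le(1+n^{-5/2})^n$. We need a family of paths of low congestion in each window, as in the canonical path method \cite{JS}.

\begin{lemma}\label{lem:paths}
There is a number $\Lambda=\Theta(n^5)$ such that every window $W$ contains a random lattice path $\Gamma$ with the following properties. Its endpoints are independent and uniform in $W$. Its law is invariant under reversal. It has at most $\Lambda$ steps, and $\Pr(p\in\Gamma)\le\Lambda/|W|$ for every site $p$.
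\end{lemma}

\begin{proof}
Fix a center $x$ for $W$. Choose the two endpoints, and add to each an independent uniform vector from $[-\frac12,\frac12]^n$, obtaining $u$ and $v$. Put $u'=x+\theta(u-x)$ and $v'=x+\theta(v-x)$. Both lie in $B(x,m-\sqrt n)$. Move from $u$ to $u'$ along a segment. Next move to $v'$, changing the distance from $x$ linearly and turning the direction from $x$ uniformly along a shortest great-circle arc. Finally move along a segment to $v$. If each leg takes unit time, the speed is at most $5m$.

We claim that at each fixed time the moving point has density $O(n/|W|)$. On the two segments, the density is at most $\theta^{-n}/|W|$. The law of $(u',v')$ is at most a constant times that of two independent uniform points of $B(x,m)$, so on the middle leg we may consider such a pair instead. The direction is then uniform and independent of the distance. The distance, divided by $m$, is $t=(1-s)\alpha+s\beta$, where $\alpha$ and $\beta$ are independent with density $n\alpha^{n-1}$ on $[0,1]$. By symmetry assume $s\le1/2$. Since $\alpha\beta\le t$, the density of $t$ is at most $2n^2t^{n-1}$. This is $2n$ times the radial density of a uniform point, which proves the claim.

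Sample the curve at time intervals $1/(5mn)$, and round each sample to the nearest site. Join consecutive rounded samples by changing one coordinate at a time. This gives a lattice path with at most $15mn^2$ steps. Each of its sites is within $\ell^\infty$-distance $\frac12+\frac1n$ of a sample. A given site is therefore used with probability at most $(15mn+1)(1+2/n)^n\,O(n/|W|)=O(n^5/|W|)$.

Sites on the middle leg are within $\sqrt n$ of $B(x,m-\sqrt n)$, so they lie in $W$. On the other two legs, the $i$th coordinate of each site lies between that of the endpoint and an integer nearest to $x_i$. Such a site is no farther from $x$ than the endpoint is, so it also lies in $W$. Finally, reverse the path with probability $1/2$.
\end{proof}

Fix such a law for each window. A \emph{random route} in $W$ from $q$ to $p$ is a concatenation $\Gamma_1\Gamma_2\Gamma_3$, chosen as follows. With probability $1/2$, let $\Gamma_3$ be the trivial path at $p$. Otherwise, sample $\Gamma$ conditioned on containing $p$, and let $\Gamma_3$ be its part up to the first visit to $p$. Let $u$ be the first site of $\Gamma_3$, and choose $w$ uniformly in $W$. Then sample $\Gamma_1$ and $\Gamma_2$ as $\Gamma$ conditioned to run from $q$ to $w$ and from $w$ to $u$, respectively.

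\subsection{The Walk Algorithm}
If $n$ is below a sufficiently large absolute constant, Walk is depth-first search. For larger $n$, put
\[
\eta=\frac1{144\Lambda},\qquad\zeta=\frac\eta{64\Lambda},\qquad K=\frac{n^3}{\zeta^2},\qquad k=\lceil\eta K\rceil,\qquad D=2n^2 .
\]
Select each residue class of $\Z^n$ modulo $(2m+1)\Z^n$ independently with probability $K/V<1$. The sites in the selected classes are the \emph{anchors}. We condition on the event $\mathcal E$ that every window contains between $K/2$ and $2K$ anchors.

The walker maintains a graph $\Gr$, whose vertices are $0$ and some visited anchors. Each edge records a lattice path that the walker has traversed. Let $d_\Gr$ count edges, with $d_\Gr=\infty$ for non-vertices. For a window $W$ and a vertex $q$, put
\[
g(W,q)=\#\{\text{anchors }p\in W:d_\Gr(q,p)>D\},\qquad g(W)=\min_qg(W,q).
\]
A window is \emph{alive} if no closed site in it has been visited. A pair $(W,q_0)$ is \emph{active} if $W$ is alive and $g(W,q_0)=g(W)=k$.

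\medskip\noindent\textbf{Walk}
\begin{enumerate}
\item Visit each anchor in $B(0,m+1)$ along a shortest lattice path from $0$, and come back. If $0$ is closed or a closed site is met, return to $0$ and stop.
\item Let $\Gr$ be the resulting star, and call Explore$(0)$.
\end{enumerate}

\noindent\textbf{Explore$(v)$.} While some active pair $(W,q_0)$ has $d_\Gr(v,q_0)\le D$, choose one and perform the following \emph{trial}.
\begin{enumerate}
\item Choose $q$ uniformly among the anchors of $W$ with $d_\Gr(q_0,q)\le D$. Then choose $p$ uniformly among the anchors of $W$ with $d_\Gr(q,p)>D$.
\item Go to $q$ along a shortest path in $\Gr$.
\item Follow a random route in $W$ from $q$ to $p$, until reaching either $p$ or a closed site. Return to $q$.
\item If $p$ was reached, the trial \emph{succeeds}: add the edge $qp$ and call Explore$(q)$.
\item Return to $v$.
\end{enumerate}

A closed anchor can become a vertex. It then remains a leaf and is never chosen again, because no window containing it is alive. So all of these moves are legal.

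\subsection{The Anchors Algorithm}
Choose coordinates with $S=0$ and, for $NAV_n$, with $T$ on the first axis. Let $o=T/2$ for $NAV_n$ and $o=0$ for $SEARCH_n$. Put
\[
\delta=\frac{\theta\rho}{m+2},\qquad\Sigma=\{x_2=0\}\cup\{x_1\in r\Z\}.
\]
Given a radius $a$, we call a site $z\in\delta\Z^n$ open if it satisfies the following conditions. Condition (iii) is imposed only when $\rho\le r/(10n^2)$.
\begin{enumerate}
\item[(i)] $|z-o|\le a+\rho$.
\item[(ii)] The $2n$ closed lattice edges at $z$ lie in $\Omega$, and $|Y(z)-z|\le\rho$.
\item[(iii)] Either $d(z,\Sigma)\le2\rho$, or one of the $2n$ axis-parallel segments of length $6\sqrt n\rho$ issuing from $z$ contains a point at distance at most $r$ from $\Ob$.
\end{enumerate}
Condition (i) is a virtual boundary, as in \cite{GR,BKS}. Condition (iii) keeps Bob near the obstacles or near a fixed connected set, in the spirit of \cite{LS}.

With the guide at $z$, Bob can test these conditions with travel $O(n^{3/2}\rho)$. For (ii), the guide tries each edge. For (iii), if Bob is touching an obstacle, then $d(z,\Ob)\le r$ by Lemma \ref{lem:guide}(b). If not, Bob is at $z$ by Lemma \ref{lem:guide}(c), and it tries each segment up to the first contact.

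\medskip\noindent\textbf{Anchors.} For $a=nr'(1+1/n)^j$, $j=0,1,2,\dots$, run the following \emph{round}.
\begin{enumerate}
\item Let the guide execute Walk on $\delta\Z^n$, with fresh random choices.
\item For $NAV_n$: as soon as the guide visits a site within $\theta\rho$ of $T$, move it straight toward $T$ and stop. If Bob is not then at $T$, report that there is no $r'$-path.
\item For $SEARCH_n$: as soon as Bob senses $T$, retrace the path to $S$ and switch to the version for $NAV_n$.
\item If Walk ends and no visited site violated (i), report that there is no $r'$-path.
\end{enumerate}

\subsection{The Chains Algorithm}
This algorithm is deterministic and is told $l\ge\kappa$. Take $\sqrt\theta\rho$ as the unit of length, and let $L=l/(\sqrt\theta\rho)$. By Lemma \ref{lem:guide}(a), $\Omega$ contains the open unit neighborhood of every $r'$-path. Put $S=0$ and $T$ on the first axis, and write $\bar x\in\R^{n-1}$ for the last $n-1$ coordinates of $x$. Set
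\[
\beta=R(L)+2/n,\qquad\sigma=\theta/\beta,\qquad\tau=n^{-3/2}/4,\qquad M=\lceil2L/\tau\rceil .
\]
A \emph{probe} is a sequence $z_0=S,z_1,\dots,z_M,z_{M+1}=T$ in which consecutive points are at most $\tau$ apart. A \emph{chain} is a probe $(c_i)$ with $c_0,\dots,c_M\in\frac\tau{2\sqrt n}\Z^n$. The chain \emph{covers} a point $z$ at index $i$ if $|z-c_i|\le\sigma|\bar c_i|$. For a nonempty list of chains, let $w_i(z)$ be the fraction that cover $z$ at index $i$.

\medskip\noindent\textbf{Chains.} Start with the list of all chains. While the list is nonempty:
\begin{enumerate}
\item Choose a probe $(z_i)$ maximizing $\min_{0\le i\le M}w_i(z_i)$.
\item Move the guide along this polygon. Stop if it reaches $T$.
\item Otherwise it is stopped on some segment $[z_i,z_{i+1}]$. Return to $S$, and delete every chain that covers $z_i$ at index $i$.
\end{enumerate}
If this ends with Bob not at $T$, return to $S$ and run Boxes \cite{BKS}. We will see that this does not happen when $l_{opt}\le l$.

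\section{Analysis of Anchors}\label{sec:anchors}

We first analyze Walk. Call a continuous path in $\R^n$ starting at $0$ \emph{wide} if every site within distance $m+1$ of it is open.

\begin{lemma}\label{lem:works}
Walk always terminates. If a wide path ends at $x$, then Walk visits a site within $m+1$ of $x$.
\end{lemma}

\begin{proof}
This is clear for depth-first search, so let $n$ be large. Every trial uses a window that meets the finite set $U$, and it either adds an edge or kills that window. So Walk terminates. If a wide path exists, Walk does not stop at its first step.

We claim that no pair is active at the end. Suppose $(W,q_0)$ is. The quantities $g(W)$ and $g(W,q_0)$ never increase, so the pair has been active since the first moment at which $q_0$ was a vertex with $g(W,q_0)=k$. At that moment, either the star had just been built, or an edge $qp$ had just been added and $d_\Gr(q,q_0)\le D$. The call of Explore that followed could not have ended while the pair was active. This proves the claim.

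Perturb the wide path by at most $1$ to a polygonal path that meets the spheres of radius $m$ about the sites finitely often, and never meets two at once. The window centered at the moving point then changes by one site at a time, so $g(W)$ changes by at most $1$ at a time. All of these windows are alive, and the first has $g(W)=0$. By the claim, the value $k$ is never taken. So the last window has $g(W)<k\le K/2$, and one of its anchors has been visited.
\end{proof}

\begin{lemma}\label{lem:cost}
The expected number of steps of Walk is $O(n^{63}Q)$, where $Q=\vol(N_{3m}(U))/V$.
\end{lemma}

\begin{proof}
Note that $|U|\le QV$. Depth-first search takes at most $4n|U|$ steps, which settles bounded $n$. So assume that $n$ is large and $0\in U$; in particular $Q\ge1$.

\emph{The conditioning.} Balls have VC-dimension $n+1$. By Sauer's lemma \cite{Sau}, a given site therefore lies in at most $((4m+1)^n+1)^{n+1}=e^{O(n^2\log n)}$ windows. It follows that there are $e^{O(n^2\log n)}$ windows modulo $(2m+1)\Z^n$. The sites of a window lie in distinct residue classes. Chernoff's bound and a union bound now give $\Pr(\mathcal E)\ge1/2$.

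\emph{Successful trials.} Every vertex lies within $2m$ of $U$. So the expected number of vertices, given $\mathcal E$, is at most $1+2KQ$. To count edges we use the girth argument for greedy spanners \cite{ADDJS}. By construction, $\Gr$ has no cycle of length at most $D+1$. If it had more than twice as many edges as vertices, it would have a subgraph of minimum degree at least $3$. Some vertex would then have at least $2^{n^2}$ vertices within $n^2$ edges. But the ends of an edge are at most $2m$ apart, so there are at most $(4mn^2+1)^n<2^{n^2}$ such vertices. Hence the expected number of successes is $O(KQ)$.

\emph{Typical windows.} Fix a window $W$ and its random path $\Gamma$. Call a path \emph{blocked} if it contains a closed site. Call $u\in W$ \emph{good} if $\Gamma$, conditioned to start at $u$, is blocked with probability at most $1/3$. For a closed site $p\in W$, put
\[
e(p)=\Pr(\Gamma\text{ starts at a good site, and its first closed site is }p).
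\]
Call $p$ \emph{exposed} if $e(p)\ge\eta/(64|W|)$. The sets of closed, good and exposed sites depend only on $U$ and $W$. We say that $W$ is \emph{typical} if, for each of these three sets, its proportion among the anchors of $W$ differs by less than $\zeta$ from its proportion in $W$.

Before conditioning on $\mathcal E$, the anchors of $W$ form a uniformly random subset once their number is given. If that number is at least $K/2$, Hoeffding's inequality for sampling without replacement \cite{Hoe} bounds the probability of each of the three deviations by $2e^{-K\zeta^2}$. So, given $\mathcal E$, a window is atypical with probability at most $12e^{-n^3}$. A window has at most one failed trial, since a failure kills it. The expected number of failures in atypical windows is therefore at most $|U|e^{O(n^2\log n)-n^3}\le Q$.

\emph{A trial in a typical window.} We show that, whatever the past, such a trial succeeds with probability at least $\zeta/(24K)$.

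The number $k$ is between $\eta/2$ and $3\eta$ times the number of anchors of $W$. Since the pair is active, all but at most $k$ of these anchors have been visited and are open. By typicality, the proportion of closed sites in $W$ is at most $4\eta$. Thus $\Gamma$ is blocked with probability at most $4\eta\Lambda=1/36$, and the proportion $\gamma$ of sites that are not good is at most $1/12$. By typicality again, $q$ is good with probability at least $1/2$. Also, if $q$ and the first site $u$ of $\Gamma_3$ are good, then each of $\Gamma_1$ and $\Gamma_2$ is blocked with probability at most $1/3$. So neither is blocked with probability at least $1/3$.

Suppose first that $\gamma\le\eta/8$. Then at most a fraction $\eta/4$ of the anchors of $W$ are not good. The anchor $p$ is chosen from $g(W,q)\ge k$ candidates, so it is good with probability at least $1/2$. The trivial $\Gamma_3$ is chosen with probability $1/2$. The trial therefore succeeds with probability at least $1/24$.

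Now suppose that $\gamma>\eta/8$. By invariance under reversal, the probability that $\Gamma$ is blocked and ends at a site that is not good is at least $\gamma/3$. The probability that neither end is good is $\gamma^2$. Hence
\[
\sum_pe(p)\ge\gamma/3-\gamma^2\ge\gamma/4>\eta/32 .
\]
The sites that are not exposed contribute at most $\eta/64$ to this sum, and each term is at most $\Lambda/|W|$. So the proportion of exposed sites is at least $\zeta$, and by typicality some anchor $p_1$ is exposed. It has not been visited, because $W$ is alive. Thus $p=p_1$ with probability at least $1/(2K)$. In that case, the probability that $\Gamma_3$ starts at a good site and meets no closed site before $p_1$ is at least
\[
\frac12\cdot\frac{e(p_1)}{\Pr(p_1\in\Gamma)}\ge\frac\zeta2 .
\]
The trial therefore succeeds with probability at least $\frac12\cdot\frac1{2K}\cdot\frac\zeta2\cdot\frac13$, as claimed.

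\emph{The total.} The expected number of trials in typical windows is at most $24K/\zeta$ times the expected number of successes. So there are $O(K^2Q/\zeta)$ trials in expectation. Each takes $O(D\Lambda)$ steps outside its recursive call, and the initial star takes $O(\Lambda KQ)$ steps in expectation. Finally, $D\Lambda K^2/\zeta=O(n^{63})$.
\end{proof}

We now return to Bob. Let $U\subset\delta\Z^n$ be the set of open sites in the round of radius $a\ge nr'$.

\begin{lemma}\label{lem:vol}
We have $\vol N_{3\rho}(U)=O(n^2\rho/r')\,\omega_na^n$.
\end{lemma}

\begin{proof}
The set lies in $B(o,a+4\rho)$, and $(a+7r')^n=O(a^n)$. This suffices when $\rho>r/(10n^2)$, so assume that (iii) is imposed. By (ii) and (iii), each point $x\in N_{3\rho}(U)$ either lies within $5\rho$ of $\Sigma$ or satisfies $r_1<d(x,\Ob)<r_2$, where $r_1=r-4\rho$ and $r_2=r+8\sqrt n\rho$.

Points of the first kind lie in $O(a/r)$ slabs. Each slab meets the ball in volume at most $10\rho\,\omega_{n-1}(a+4\rho)^{n-1}$, and $\omega_{n-1}=O(\sqrt n\,\omega_n)$. Their total volume is $O(\sqrt n\rho/r)\,\omega_na^n$.

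For points of the second kind, put $v(t)=\vol N_t(\Ob\cap B(o,a+4\rho+r_2))$. Their volume is at most $v(r_2)-v(r_1)$. Kneser's inequality for parallel sets of a bounded set \cite{Kne} states that
\[
v(\lambda t)-v(\lambda s)\le\lambda^n(v(t)-v(s))\qquad(0<s\le t,\ \lambda\ge1).
\]
Letting $s\to0$ gives $v(\lambda t)\le\lambda^nv(t)$. Therefore
\[
v(r_2)-v(r_1)\le((r_2/r_1)^n-1)\,v(r_1)=O(n^{3/2}\rho/r)\,\omega_n(a+7r')^n .
\]
Since $r'\le2r$ here, the lemma follows.
\end{proof}

The next lemma shows that condition (iii) does not cut Bob off from the target.

\begin{lemma}\label{lem:round}
Suppose $l_{opt}\le l$. For $NAV_n$, Bob reaches $T$ in any round with $a>l/2$. For $SEARCH_n$ with $\epsilon\le r/40$, Bob senses $T$ in any round with $a>l+2r'$. Both statements also hold for $a=\infty$.
\end{lemma}

\begin{proof}
The set $U$ is finite even for $a=\infty$, by (ii) and the boundedness of $X$. Let $E$ be the open ball of radius $a$ about $o$. It is the union of the open sets
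\[
F=\{x\in E:\psi(x)>\theta\rho^2\},\qquad J=\{x\in E:d(x,\Ob)<r+2\rho\text{ or }d(x,\Sigma)<\rho\}.
\]

We first check that every site $z$ within $(m+1)\delta$ of a point $x\in F\cap J$ is open. Condition (i) is clear. The edges at $z$ lie in $B(x,\theta\rho)$, so (ii) follows from Lemma \ref{lem:guide}(a) and (b). For (iii), the only case that is not immediate is that $t=d(z,\Ob)$ satisfies $r<t<r+3\rho$. Let $p$ be an obstacle point nearest to $z$. Some signed coordinate vector $e$ has $e\cdot(p-z)\ge t/\sqrt n$. Then
\[
|z+6\sqrt n\rho e-p|^2\le t^2-12\rho t+36n\rho^2\le r^2,
\]
because $t^2-r^2\le6\rho t$ and $6n\rho\le t$. So every path from $S$ in $F\cap J$ is wide, in lattice units.

Since $H_1(E)=0$, the Mayer--Vietoris sequence shows that the map $H_0(F\cap J)\to H_0(F)\oplus H_0(J)$ is injective. Thus two points of $F\cap J$ that are joined by a path in $F$ and by a path in $J$ are also joined by a path in $F\cap J$. Note that $\Sigma\cap E$ is path connected, lies in $J$, and contains $S$.

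For $NAV_n$, the optimal $r'$-path lies in $B(o,l/2)$, and hence in $F$. Also $T\in\Sigma\cap E$. So a wide path ends at $T$, and by Lemma \ref{lem:works} the guide visits a site within $\theta\rho$ of $T$. By Lemma \ref{lem:guide}(a), it then reaches $T$.

For $SEARCH_n$, move from $T$ toward a nearest point of $\Sigma$. Stop at the first point $T'$ that lies on $\Sigma$ or is at distance $r'$ from $\Ob$. Then $|T-T'|\le r/2$, and $T'$ is joined to $S$ in $F$. If $T'\notin\Sigma$, go from $T'$ to a nearest obstacle point, and from there to a nearest point of $\Sigma$. This path stays within $r'$ of $\Ob$ and within $l+2r'$ of $S$. So in either case $T'$ is joined to $S$ in $J$. The guide therefore visits a site $z$ within $\rho$ of $T'$. By Lemma \ref{lem:guide}(b), $|Y(z)-z|\le\rho$. Hence $|Y(z)-T|\le\kappa+r/2\le r$, where we used $\epsilon\le r/40$.
\end{proof}

\begin{theorem}\label{thm:anchors}
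Anchors solves $NAV_n$, and it solves $SEARCH_n$ when $\epsilon\le r/40$. If $l_{opt}\le l$ and $l\ge2nr'$, its expected travel is $O(n^{67}l^n/(\kappa^{n-2}r'))$ for $NAV_n$, and $O(n^{67}(2l)^n/(\kappa^{n-2}r'))$ for $SEARCH_n$.
\end{theorem}

\begin{proof}
A report in step (2) is correct by Lemma \ref{lem:guide}(a). A round that ends with a report in step (4) is also a possible round for $a=\infty$, so that report is correct by Lemma \ref{lem:round}. By (ii), the visited sites lie in a bounded set that does not depend on $a$. Hence the algorithm terminates.

We have $3m\delta\le3\rho$ and $(m\delta)^n\ge c\rho^n$. By Lemma \ref{lem:vol}, the round of radius $a$ has $Q=O(n^2\rho/r')(a/\rho)^n$. Each step, with its test, costs Bob $O(n^{3/2}\rho)$. By Lemma \ref{lem:cost}, the expected cost of the round is
\[
O\bigl(n^{67}a^n/(\rho^{n-2}r')\bigr).
\]
The quantity $a^n$ at least doubles from one round to the next. By Lemma \ref{lem:round}, the last radius is at most $(1+1/n)l/2$ for $NAV_n$. For $SEARCH_n$, the last radius before $T$ is sensed is at most $(1+1/n)(l+2r')$. Sum over the rounds and substitute $\rho=\kappa/2$.
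\end{proof}

\section{Analysis of Chains}\label{sec:chains}

We use the units and notation of the Chains algorithm. The first lemma shows that the half-ellipse of the cone space is extremal. A path that strays too far from the line $ST$ has a shortcut whose clearance is proportional to its distance from that line.

\begin{lemma}\label{lem:ellipse}
Let $\gamma$ be a path from $S$ to $T$ of length at most $L$, with $N_1(\gamma)\subset\Omega$. Then there are $t\in[n^{-1/2},1]$ and a path $\gamma'$ from $S$ to $T$ of length at most $L$ such that $N_t(\gamma')\subset\Omega$ and $|\bar x|\le\beta t$ on $\gamma'$.
\end{lemma}

\begin{proof}
If $|\bar x|\le\beta$ on $\gamma$, take $t=1$ and $\gamma'=\gamma$. Otherwise, for $0\le b\le\beta$, let $x(b)$ and $y(b)$ be the first and last points of $\gamma$ at distance $b$ from the first axis. Put $d(b)=|x(b)-y(b)|/2$. We claim that
\begin{equation}\label{eq:chord}
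d(b)<\theta\sqrt{1-b^2/\beta^2}\qquad\text{for some }b .
\end{equation}

Suppose not, and take a partition $0=b_0<\dots<b_N=\beta$. Write $x_j,y_j,d_j$ for the values at $b_j$, and put $\Delta_j=b_{j+1}-b_j$ and $e_j=\max\{d_j-d_{j+1},0\}$. Let $\Pi$ be the nearest-point projection onto the convex cylinder $\{|\bar x|\le b_j\}$. Then
\[
|x_{j+1}-x_j|^2\ge\Delta_j^2+|\Pi x_{j+1}-x_j|^2,
\]
and likewise for $y$. Since $\Pi$ is $1$-Lipschitz, $|\Pi x_{j+1}-x_j|+|\Pi y_{j+1}-y_j|\ge2e_j$. It follows that
\[
|x_{j+1}-x_j|+|y_{j+1}-y_j|\ge2\sqrt{\Delta_j^2+e_j^2}.
\]
The points $x_0,\dots,x_N,y_N,\dots,y_0$ occur in this order on $\gamma$. Hence
\[
L/2\ge d_N+\sum_{j<N}\sqrt{\Delta_j^2+e_j^2}.
\]
The right side is the length of the planar polygon that passes through the points $(b_j,\,d_N+\sum_{j\le i<N}e_i)$ and then goes to $(\beta,0)$. Its $j$th vertex has height at least $d_j$, so it lies on or above the ellipse with semi-axes $\beta$ and $\theta$. Reflect the polygon in both axes. The resulting closed polygon has length at most $2L$, and it encloses the convex polygon inscribed in the ellipse at the abscissas $\pm b_j$. Refining the partition gives $L\ge P(\theta,\beta)$. But symmetry and convexity of $P$ give
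\[
P(\theta,\beta)>P(1-\tfrac1n,R(L)+\tfrac1n)\ge P(1,R(L))\ge L .
\]
This contradiction proves \eqref{eq:chord}.

For such a $b$, form $\gamma'$ by replacing the part of $\gamma$ between $x=x(b)$ and $y=y(b)$ with the chord. Then $\gamma'$ stays within $b$ of the axis. Put $t^2=1-d(b)^2$. By \eqref{eq:chord},
\[
t^2\ge1-\theta^2+\theta^2b^2/\beta^2\ge\max\{1/n,\ b^2/\beta^2\}.
\]
Finally, for $p\notin\Omega$ and $0\le s\le1$,
\[
|(1-s)x+sy-p|^2=(1-s)|x-p|^2+s|y-p|^2-s(1-s)|x-y|^2\ge t^2 .
\]
So $N_t(\gamma')\subset\Omega$.
\end{proof}

\begin{lemma}\label{lem:probe}
For every nonempty list of chains, some probe satisfies $w_i(z_i)\ge1/H$ for all $0\le i\le M$, where $H=O(n^{5/2}M^4\sigma^{-n})$.
\end{lemma}

\begin{proof}
Choose a chain $(c_i)$ uniformly from the list, and write $\bar c_i=|\bar c_i|v_i$ with $|v_i|=1$. Choose $u_0$ uniformly in the cap of angular radius $\arcsin\sigma$ about $v_0$. Obtain $u_{i+1}$ from $u_i$ by a plane rotation that takes $v_i$ to $v_{i+1}$ and fixes the orthogonal complement of a plane containing both. Given the chain, each $u_i$ is uniform in the cap about $v_i$, and $u_i\cdot u_{i+1}\ge v_i\cdot v_{i+1}$.

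For $i\le M$, let $z_i$ have the same first coordinate as $c_i$, and put $\bar z_i=\sqrt{1-\sigma^2}\,|\bar c_i|u_i$. Then $z_0=S$, $|z_{i+1}-z_i|\le|c_{i+1}-c_i|$ for $i<M$, and $|z_M-T|\le|c_M-T|$. So we have a probe. The chain covers $z_i$ at index $i$, since
\[
|z_i-c_i|^2\le\bigl((1-\sigma^2)+1-2(1-\sigma^2)\bigr)|\bar c_i|^2=\sigma^2|\bar c_i|^2 .
\]

Given the chain, $z_i$ is uniform in a cap of a sphere about the first axis. This sphere, which may be a single point, is determined by the first coordinate of $c_i$ and by $|\bar c_i|^2$. In lattice units both are integers, and $|c_i|\le2\sqrt nM$. So only $O(n^{3/2}M^3)$ spheres occur. Let $\mu$ be the sum of their uniform probability measures. By \eqref{eq:cap}, the conditional law of $z_i$ is at most $\pi n\sigma^{-n}$ times the restriction of $\mu$ to the points that the chain covers at index $i$. Averaging over the chain, the law of $z_i$ is at most $\pi n\sigma^{-n}w_i\,d\mu$. Therefore
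\[
\mathbb E\sum_{i=0}^M\frac1{w_i(z_i)}\le(M+1)\,\pi n\sigma^{-n}\mu(\R^n)=O(n^{5/2}M^4\sigma^{-n}).
\]
Some outcome is no larger than this expectation.
\end{proof}

\begin{theorem}\label{thm:chains}
If $l\ge\kappa$ and $l_{opt}\le l$, then Chains brings Bob to $T$ with travel at most $(nR)^CR^nl$.
\end{theorem}

\begin{proof}
Call a chain \emph{sound} if $B(c_i,\sigma|\bar c_i|+\tau)\subset\Omega$ for all $i\le M$. Apply Lemma \ref{lem:ellipse} to an optimal $r'$-path. On $\gamma'$ we have $\sigma|\bar x|\le\theta t\le t-4\tau$. Divide $\gamma'$ into $M$ arcs of length at most $\tau/2$, and round the division points to the lattice. Each point moves by at most $\tau/4$, so we obtain a sound chain.

If the guide is stopped on $[z_i,z_{i+1}]$, then a point outside $\Omega$ lies within $\tau$ of $z_i$. So no sound chain is ever deleted, and the list never becomes empty. The list starts with at most $(4\sqrt n+1)^{nM}$ chains. By Lemma \ref{lem:probe}, each failure deletes at least a fraction $1/H$ of them. There are therefore $O(HMn\log n)$ attempts, and each costs Bob $O(nl)$ in the original units. Finally, \eqref{eq:R} gives $M=O(n^{3/2}R)$ and $R(L)\le R/\theta$, and hence $\sigma^{-n}=O(R^n)$.
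\end{proof}

\section{Observations}\label{sec:obs}

\subsection{Randomness}
Lemma \ref{lem:cost} relies on the environment being independent of the anchors. If depth-first search replaces Walk in every dimension, Anchors becomes deterministic, and the factor $n^{67}$ in Theorem \ref{thm:anchors} becomes $n^{O(n)}$. Chains is deterministic and has the right exponential rate, but its overhead is polynomial in $R$ as well as in $n$. We do not know whether a deterministic algorithm attains the upper bounds of Theorem \ref{thm:A}.

\subsection{Sensing and Computation}
Both algorithms use Bob's ability to trace obstacles, in the form given in Section \ref{sec:comp}. The Boxes algorithm needs only straight moves and collision detection. Our lower bounds also hold for that weaker robot, but we have not proved our upper bounds for it. The polynomial factors have not been optimized, and neither algorithm is computationally efficient.

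\end{document}
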